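\documentclass{article}

\usepackage{parskip}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\HH}{\mathbb H}
\newcommand{\Ht}{\widetilde{\mathbb H}}
\newcommand{\M}{\mathcal M}
\newcommand{\Mt}{\widetilde{\mathcal M}}
\newcommand{\GL}{GL(\widetilde{\mathcal M})}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The theorems of Ibragimov and Lamperti in Hilbert space:\\ space varying normalization and finite von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

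\begin{document}

\maketitle

\begin{abstract}
\noindent We study random elements of a separable Hilbert space normalized by operators from a von Neumann algebra $\M$. The basic example is the algebra of multiplication operators of $L^2(\mu)$, which arises from space varying memory. For finite $\M$ we extend Ibragimov's central limit theorem to square integrable linear processes with i.i.d.\ finite variance innovations and arbitrary coefficients in $\M$: if the normalizing operators tend to zero, then every limit is Gaussian, and convergence of the covariances in trace norm implies convergence in distribution. We also prove the convergence of types theorem for finite $\M$, and show that every non-degenerate, stochastically continuous scaling limit under invertible normalizations is operator self-similar up to centering. The exponent, which may be unbounded, comes from a differentiability theorem for one-parameter groups of affiliated operators. Each of these limit theorems fails for every $\M$ that is not finite.
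\end{abstract}

\section{Introduction}

A stationary sequence of real random variables $\{X_k\}$ with finite variance has long memory when its autocovariances are not absolutely summable. Its partial sums $S_n=\sum_{k=1}^nX_k$ may then require a normalization other than $n^{1/2}$ (see Giraitis, Koul and Surgailis \cite{gks}). Two classical theorems describe what can happen, and neither assumes anything about the rate of decay of the autocovariances. Ibragimov's theorem \cite[Theorem 18.6.5]{il} says that a linear process with i.i.d.\ finite variance innovations satisfies the central limit theorem as soon as $\operatorname{Var}S_n\to\infty$. Lamperti's theorem \cite{lamperti} says that every non-degenerate, stochastically continuous scaling limit is self-similar, and so explains why a Hurst exponent exists. It rests on Khinchin's convergence of types theorem.

In $\R^q$ the partial sums can grow at different rates in different directions, so they are normalized by matrices. The convergence of types theorem for matrices is due to Billingsley \cite{billingsley}. Sharpe \cite{sharpe} described the limits of sums of i.i.d.\ vectors, and Laha and Rohatgi \cite{lr} and Hudson and Mason \cite{hm} extended Lamperti's theorem.

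Much less is known in infinite dimensions. The central limit theorem for linear processes holds if the operator norms of the coefficients are summable, and it can fail otherwise (Merlev\`ede, Peligrad and Utev \cite{mpu}). The convergence of types theorem is false for general operators (see Linde and Siegel \cite{ls}). Urbanik \cite{urbanik} and Krakowiak \cite{krakowiak} study operator limit laws under a compactness assumption on the normalizing operators, and Matache and Matache \cite{mm} take operator self-similarity as a definition.

On the other hand, limit theorems with operator normalization have been proved for particular long memory models. Characiejus and Ra\v ckauskas \cite{cr13} consider the $L^2(\mu)$-valued sequence with space varying memory
\begin{equation}\label{eq:model}
X_k(t)=\sum_{j=0}^\infty(j+1)^{-d(t)}\varepsilon_{k-j}(t).
\end{equation}
For $1/2<d(t)<1$ and under integrability conditions, they show that $n^{-H}S_n$ has a Gaussian limit, where $H$ is multiplication by $3/2-d(t)$. In \cite{cr14} they prove a functional version with an operator self-similar limit. Ra\v ckauskas and Suquet \cite{rs} treat a self-adjoint memory operator which commutes with the covariance of the innovations, and D\"uker \cite{duker} treats a normal memory operator. For recent work on nonlinear statistics, see \cite{dz,drz}.

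These results raise two questions. Does the central limit theorem depend on the power form of the coefficients? Is the operator self-similarity of the limit a feature of the model, or is it forced?

We show that both answers are governed by the algebra to which the operators belong. A von Neumann algebra $\M$ is \emph{finite} if every isometry in $\M$ is unitary. The multiplication operators of $L^2(\mu)$ form a finite algebra. So do the matrix valued multiplication operators of $L^2(\mu;\mathbb C^q)$ and the bounded convolution operators of $\ell^2$ over any countable group. Every commuting family of normal operators generates a finite algebra. For a finite algebra $\M$ on a separable Hilbert space we prove the following.

\begin{itemize}
\item \emph{Ibragimov's theorem} (Theorem \ref{thm:clt}). Let $\{X_k\}$ be a square integrable linear process with i.i.d.\ finite variance innovations and coefficients in $\M$, and let $A_n\in\M$ tend to zero. Then every limit of $A_nS_n$ is Gaussian, and $A_nS_n$ converges if its covariance operator converges in trace norm. No regularity of the coefficients is needed.
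\item \emph{The convergence of types} (Theorem \ref{thm:types}). Only non-degeneracy of the limits is assumed. Compactness of the normalizing operators, in the topology of convergence in measure, is a conclusion.
\item \emph{The theorems of Lamperti and Sharpe} (Theorem \ref{thm:lamperti} and Corollary \ref{cor:sharpe}). Every non-degenerate, stochastically continuous scaling limit $Y$ under invertible normalizations satisfies $Y(\lambda\,\cdot)\eqd\lambda^HY$ up to centering. No moment or dependence condition is needed. Convergence refers to finite-dimensional distributions, and $H$ and $\lambda^H$ may be unbounded.
\end{itemize}

Conversely, each of these statements fails for every von Neumann algebra that is not finite (Theorem \ref{thm:equiv}).

The finite-dimensional proofs use compactness of the unit sphere and the theory of Lie groups. We replace the first by the trace of $\M$: an operator may behave arbitrarily on a subspace of small trace, but such a subspace is almost orthogonal to any fixed vector. We replace the second by Theorem \ref{thm:exp}, which states that every one-parameter group of operators affiliated with a finite algebra has a generator if it is continuous in measure. Its proof is based on a notion of quantile for unbounded positive operators.

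Section \ref{sec:prelim} collects the facts about finite algebras that we use. Section \ref{sec:clt} contains the central limit theorem and does not depend on the later sections. Sections \ref{sec:types} and \ref{sec:exp} prepare for the description of scaling limits in Section \ref{sec:lamperti}. The converse is proved in Section \ref{sec:nec}.

\section{Some preliminaries}\label{sec:prelim}

Let $\HH$ be a separable complex Hilbert space; a real space is regarded as a subset of its complexification. Covariance operators and Gaussian laws refer to the real inner product $\operatorname{Re}\ip\cdot\cdot$, and Gaussian laws may be degenerate. We write $\Rightarrow$ for convergence in distribution in the norm topology. For processes, $\Rightarrow$ and $\eqd$ refer to finite-dimensional distributions.

A von Neumann algebra $\M$ is a weakly closed $*$-algebra of bounded operators on $\HH$ that contains the identity $1$. It is finite if and only if it has a faithful normal tracial state $\tau$. Until Section \ref{sec:nec}, $\M$ is finite and $\tau$ is fixed. Let $\Mt$ be the set of closed densely defined operators affiliated with $\M$. For $a\in\Mt$ and $\theta>0$ put
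\[
\rho_\theta(a):=\min\{r\ge0:\tau(1_{(r,\infty)}(|a|))\le\theta\},\qquad\|a\|_2:=\tau(a^*a)^{1/2}.
\]
We say that $a_n\to a$ \emph{in measure} if $\rho_\theta(a_n-a)\to0$ for each $\theta$. A set is \emph{bounded in measure} if each $\rho_\theta$ is bounded on it. We use the following standard facts (see Nelson \cite{nelson}, Fack and Kosaki \cite{fk} and, for the continuity of operator functions, Tikhonov \cite{tikhonov}).

\begin{enumerate}[(F1)]
\item With the closed sum and product and with convergence in measure, $\Mt$ is a complete metrizable topological $*$-algebra. A norm bounded sequence in $\M$ converges in measure if and only if it converges strongly. We have $\rho_\theta(a^*)=\rho_\theta(a)\le\theta^{-1/2}\|a\|_2$ and
\[
\rho_{\theta+\theta'}(a+b)\le\rho_\theta(a)+\rho_{\theta'}(b),\qquad\rho_{\theta+\theta'}(ab)\le\rho_\theta(a)\rho_{\theta'}(b).
\]
\item An element of $\Mt$ is invertible in $\Mt$ if and only if it is injective, and if and only if its range is dense. The invertible elements form a topological group $\GL$. Inversion reverses the order of positive invertible elements. The positive cone is closed, and the square root is continuous on it.
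\item There is a metrizable vector topology on $\HH$ in which $x_n\to0$ if and only if $\|p_nx_n\|\to0$ for some projections $p_n\in\M$ with $\tau(p_n)\to1$. Let $\Ht$ be the completion of $\HH$ in this topology. The action of $\M$ on $\HH$ extends to a jointly continuous action of $\Mt$ on $\Ht$. For $a\in\Mt$ this action extends the closed operator $a$, and $\operatorname{dom}a=\{x\in\HH:ax\in\HH\}$.
\item Every positive normal functional on $\M$ has the form $a\mapsto\tau(qa)$ with a positive $q\in\Mt$. For each $y\in\HH$,
\[
\omega_y(\theta):=\sup\{\|py\|:p\in\M\text{ a projection},\ \tau(p)\le\theta\}\to0\quad\text{as}\quad\theta\to0.
\]
\end{enumerate}

The space $\Ht$ is Polish, and the Borel subsets of $\HH$ are Borel in $\Ht$ by the Lusin--Souslin theorem. By joint continuity, $a_nx_n\to0$ in $\Ht$ whenever $\{a_n\}$ is bounded in measure and $x_n\to0$ in $\Ht$.

\begin{remark}
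Let $\mu$ be $\sigma$-finite, $\HH=L^2(\mu)$ and $\M=L^\infty(\mu)$. Then $\tau$ is integration against a probability measure equivalent to $\mu$. Both $\Mt$ and $\Ht$ are the space of measurable functions, with convergence in measure on sets of finite measure.
\end{remark}

We call an $\HH$-valued process $\{\xi(u),u\in U\}$ \emph{$\M$-full} if $a=0$ is the only $a\in\M$ such that $a\xi(u)$ is almost surely constant for every $u$. For $\M=L^\infty(\mu)$ this means that there is no set of positive measure on which all the functions $\xi(u)$ are non-random. A set of vectors is \emph{separating} if no non-zero element of $\M$ vanishes on it.

The next proposition shows that a separating set controls a sequence of operators, even if the vectors are known only approximately and no bound on the operators is given.

\begin{prp}\label{prp:vectors}
Let $\{x_i,i\ge1\}\subset\HH$ be separating and let $a_n\in\Mt$. Suppose that, for each $i$, $x_{n,i}\to x_i$ in $\HH$ and $a_nx_{n,i}$ converges in $\Ht$. Then $a_n$ converges in measure.
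\end{prp}

\begin{proof}
Suppose first that $a_nx_{n,i}\to0$ for each $i$. Fix $\delta>0$ and let $e_n=1_{(\delta,\infty)}(|a_n|)$. By the polar decomposition, $e_n=d_na_n$ with $\|d_n\|\le1/\delta$. Hence $e_nx_{n,i}\to0$ in $\Ht$, and so $e_nx_i\to0$ in $\Ht$. Choose projections $p_n$ with $\tau(p_n)\to1$ and $\|p_ne_nx_i\|\to0$. Then
\[
\ip{e_nx_i}{x_i}=\ip{p_ne_nx_i}{x_i}+\ip{e_nx_i}{(1-p_n)x_i}\to0.
\]
Every weak-$*$ cluster point of $\{e_n\}$ is therefore a positive operator that vanishes on all $x_i$, and so it is zero. Thus $\tau(e_n)\to0$, which means that $a_n\to0$ in measure.

In general, this applies to $\delta_na_n$ for any scalars $\delta_n\to0$. Hence $\{a_n\}$ is bounded in measure. It follows that $a_n(x_{n,i}-x_i)\to0$, so $a_nx_i$ converges in $\Ht$. Now apply the first part to $a_{n_k}-a_{m_k}$ and the fixed vectors $x_i$, where $n_k,m_k\to\infty$ are arbitrary. It shows that $\{a_n\}$ is a Cauchy sequence.
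\end{proof}

\section{The central limit theorem}\label{sec:clt}

Let $\{\varepsilon_k,k\in\mathbb Z\}$ be i.i.d.\ random elements of $\HH$ with $\E\varepsilon_0=0$ and $\E\|\varepsilon_0\|^2<\infty$. A \emph{linear process with coefficients in $\M$} is a sequence
\begin{equation}\label{eq:linear}
X_k=\sum_{j\in\mathbb Z}a_j\varepsilon_{k-j},\qquad a_j\in\M,\qquad\sum_{j\in\mathbb Z}\E\|a_j\varepsilon_0\|^2<\infty.
\end{equation}
The last condition says only that the series converges in mean square. The covariance operator of $\varepsilon_0$ need not be related to $\M$.

\begin{thm}\label{thm:clt}
Let $\M$ be finite and let $S_n$ be the partial sums of \eqref{eq:linear}. Suppose that $A_n\in\M$ and $A_n\to0$ in measure.
\begin{enumerate}[(i)]
\item Let $N_{n,1},\dots,N_{n,k}$ be non-negative integers and let $b_{n,i}\in\HH$. If $(A_nS_{N_{n,i}}+b_{n,i})_{i\le k}$ converges in distribution in $\HH^k$, then the limit is Gaussian.
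\item If the covariance operators of $A_nS_n$ converge in trace norm to $Q$, then $A_nS_n\Rightarrow\mathcal G$, where $\mathcal G$ is a zero mean Gaussian random element with covariance operator $Q$.
\end{enumerate}
\end{thm}

\begin{remark}
In dimension one, part (ii) with $A_n=(\operatorname{Var}S_n)^{-1/2}$ is Ibragimov's theorem. In $L^2(\mu)$ it applies to $X_k(t)=\sum_ja_j(t)\varepsilon_{k-j}(t)$ with any bounded measurable functions $a_j$ satisfying \eqref{eq:linear}. These may oscillate in $j$, and long, short and negative memory may occur at different points. For the model \eqref{eq:model}, the theorem reduces the central limit theorem of \cite{cr13} to the computation of covariances.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The proof in \cite{cr13} verifies two conditions on the operator norms of the weights of the innovations. We verify the same conditions for the numbers $\rho_\theta$. There are three steps:
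\begin{enumerate}[(a)]
\item we bound a single summand from above and from below in terms of $\rho_\theta$;
\item we show that the upper bounds satisfy Lindeberg's condition;
\item we deduce both parts of the theorem.
\end{enumerate}

We start with step (a). By (F4) there is a positive $q\in\Mt$ with $\E\ip{a\varepsilon_0}{\varepsilon_0}=\tau(qa)$ for $a\in\M$. Thus $\E\|a\varepsilon_0\|^2=\|aq^{1/2}\|_2^2$.

\begin{prp}\label{prp:single}
There are i.i.d.\ random elements $\psi_j$ of $\HH$ with $\E\|\psi_0\|^2\le1$, and constants $\kappa_\theta>0$, with the following property. For $\theta\in(0,1)$, $a\in\M$, $y\in\HH$ and $m=\rho_\theta(aq^{1/2})$,
\begin{align}
|\ip{a\varepsilon_j}y|&\le m\|y\|\|\psi_j\|+\omega_y(\theta)\|a\varepsilon_j\|\quad\text{almost surely},\label{eq:upper}\\
\E\min(1,\|a\varepsilon_j\|^2)&\ge\kappa_\theta\min(1,m^2).\label{eq:lower}
\end{align}
\end{prp}

\begin{proof}
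Let $p=1_{(0,\infty)}(q)$ and $p_l=1_{[1/l,l]}(q)$. Define $q^{-1/2}\in\Mt$ to be zero on the kernel of $q$, and put $\psi_j=q^{-1/2}\varepsilon_j\in\Ht$. The operators $p_lq^{-1/2}$ are bounded, so $p_l\psi_j\in\HH$ and $\E\|(p_l-p_{l'})\psi_j\|^2=\tau(p_l-p_{l'})$ for $l\ge l'$. Since $p_l\psi_j\to\psi_j$ in $\Ht$, we conclude that $\psi_j\in\HH$ almost surely and that the convergence holds in mean square. Hence $\E\|e\psi_j\|^2=\tau(e)$ for each projection $e\le p$ in $\M$. Also $q^{1/2}\psi_j=p\varepsilon_j=\varepsilon_j$ almost surely. With $c=aq^{1/2}$ we thus have $a\varepsilon_j=c\psi_j$.

The projection $f=1_{(m,\infty)}(|c^*|)$ satisfies $\tau(f)\le\theta$ and $\|(1-f)c\|\le m$. So \eqref{eq:upper} follows from
\[
\ip{a\varepsilon_j}y=\ip{(1-f)c\psi_j}y+\ip{a\varepsilon_j}{fy}.
\]

To prove \eqref{eq:lower}, let $m>0$ and $e=1_{[m,\infty)}(|c|)$. Then $e\le p$, $\tau(e)\ge\theta$ and $\|a\varepsilon_j\|\ge m\|e\psi_j\|$. Choose $R\ge1$ with $\E[\|\psi_0\|^2;\|\psi_0\|>R]\le\theta/2$. We obtain
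\[
\E\min(1,\|a\varepsilon_j\|^2)\ge\frac{\min(1,m^2)}{R^2}\E\big[\|e\psi_j\|^2;\|\psi_j\|\le R\big]\ge\frac{\theta}{2R^2}\min(1,m^2).\qedhere
\]
\end{proof}

We turn to step (b). For any non-negative integers $N_n$ we have $A_nS_{N_n}=\sum_j\xi_{n,j}$, where
\[
z_{n,j}:=\sum_{k=1}^{N_n}a_{k-j},\qquad\xi_{n,j}:=A_nz_{n,j}\varepsilon_j.
\]
Put $m_{n,j}(\theta):=\rho_\theta(A_nz_{n,j}q^{1/2})$ and $\alpha_{n,j}(\theta):=m_{n,j}(\theta)\|\psi_j\|$.

\begin{prp}\label{prp:lind}
Suppose that
\begin{equation}\label{eq:bounded}
\sup_n\sum_j\E\min(1,\|\xi_{n,j}\|^2)<\infty.
\end{equation}
Then $\sum_j\E[\alpha_{n,j}^2(\theta);\alpha_{n,j}(\theta)>\delta]\to0$ for all $\theta\in(0,1)$ and $\delta>0$.
\end{prp}

\begin{proof}
By \eqref{eq:lower}, $C(\theta):=\sup_n\sum_j\min(1,m_{n,j}^2(\theta))$ is finite for every $\theta$. Since $\E\|\psi_0\|^2<\infty$, it is enough to show that $\sup_jm_{n,j}(\theta)\to0$. We use Ibragimov's observation that neighbouring weights are close.

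We have $z_{n,j+1}-z_{n,j}=a_{-j}-a_{N_n-j}$ and $\|a_jq^{1/2}\|_2^2\le\E\|X_0\|^2$. So (F1) gives, for all $j$ and all $l\ge1$,
\[
m_{n,j+l}(\theta/2)\ge m_{n,j}(\theta)-l\delta_n,\qquad\delta_n:=4\rho_{\theta/4}(A_n)\big(\E\|X_0\|^2/\theta\big)^{1/2}\to0.
\]
Fix $r\in(0,1)$ and an integer $L>C(\theta/2)/r^2$, and let $n$ be so large that $L\delta_n\le r$. If $m_{n,j}(\theta)\ge2r$ for some $j$, then $m_{n,j+l}(\theta/2)\ge r$ for $l=1,\dots,L$. This gives $Lr^2\le C(\theta/2)$, a contradiction.
\end{proof}

It remains to carry out step (c). Consider part (ii) and take $N_n=n$. Convergence of the covariances in trace norm implies that $\{A_nS_n\}$ is tight and that $B:=\sup_n\sum_j\E\|\xi_{n,j}\|^2<\infty$. In particular \eqref{eq:bounded} holds. Let $\|y\|=1$ and $\zeta_{n,j}=\operatorname{Re}\ip{\xi_{n,j}}y$. Comparing the two terms in \eqref{eq:upper}, we get
\[
\sum_j\E[\zeta_{n,j}^2;|\zeta_{n,j}|>\delta]\le4\sum_j\E[\alpha_{n,j}^2(\theta);\alpha_{n,j}(\theta)>\delta/2]+4\omega_y^2(\theta)B.
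\]
Letting $n\to\infty$ and then $\theta\to0$ proves Lindeberg's condition. Hence $\operatorname{Re}\ip{A_nS_n}y\Rightarrow\operatorname{Re}\ip{\mathcal G}y$ for every $y$, and part (ii) follows.

For part (i), replace $\varepsilon_j$ by its difference with an independent copy. This removes the centering and symmetrizes the limit. By Cram\'er's decomposition theorem we may therefore assume that $\varepsilon_0$ is symmetric and $b_{n,i}=0$.

Take $N_n=N_{n,i}$ and let $T_n=\sum_j\|\xi_{n,j}\|^2$. For independent random signs $r_j$ and vectors $x_j\in\HH$ we have $\E\|\sum r_jx_j\|^4\le3(\sum\|x_j\|^2)^2$. By symmetry and the Paley--Zygmund inequality,
\[
\PP(T_n>2R^2)\le12\PP(\|A_nS_{N_n}\|>R).
\]
So $T_n$ is bounded in probability, and so is $V_n=\sum_j\min(1,\|\xi_{n,j}\|^2)$. Since $\operatorname{Var}V_n\le\E V_n$, Chebyshev's inequality gives $\PP(V_n\le\E V_n/2)\le4/\E V_n$. This proves \eqref{eq:bounded}.

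Proposition \ref{prp:lind} now shows that $\sup_j\alpha_{n,j}(\theta)\to0$ in probability. By \eqref{eq:upper},
\[
\sup_j|\ip{\xi_{n,j}}y|\le\|y\|\sup_j\alpha_{n,j}(\theta)+\omega_y(\theta)T_n^{1/2}.
\]
As $\theta$ is arbitrary, the left-hand side tends to zero in probability, for every $y$ and every $i$. Thus each continuous real linear functional of $(A_nS_{N_{n,i}})_{i\le k}$ is a sum of independent symmetric random variables whose largest term tends to zero in probability. Truncation of the terms at a level that tends to zero slowly enough changes the sum with vanishing probability. By Lindeberg's theorem and tightness, the truncated sums have bounded variances and their limit is normal. This proves part (i).
\end{proof}

\section{The convergence of types}\label{sec:types}

We state the convergence of types theorem for processes with an arbitrary index set $U$. A single random element is the case where $U$ has one point.

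\begin{thm}\label{thm:types}
Let $\M$ be finite, $a_n\in\Mt$ and $b_n:U\to\Ht$. Suppose that the processes $\xi_n$ and $a_n\xi_n+b_n$ are $\HH$-valued, that
\[
\xi_n\Rightarrow\xi\qquad\text{and}\qquad a_n\xi_n+b_n\Rightarrow\eta,
\]
and that $\xi$ is $\M$-full. Then every subsequence has a further subsequence along which $a_n\to a$ in measure and $b_n(u)\to b(u)$ in $\Ht$ for each $u$. The limits satisfy $\eta\eqd a\xi+b$. If $\eta$ is also $\M$-full, then $a\in\GL$.
\end{thm}

\begin{proof}
Let $\xi^\circ$ denote the difference of $\xi$ and an independent copy, and define $\xi_n^\circ$ likewise. Since $\xi$ is $\M$-full, the union of the supports of the $\xi^\circ(u)$ is separating. Since $\HH$ is separable, this remains true when $u$ runs over a suitable countable set $U_0$.

For each $u$ the pairs $(\xi_n^\circ(u),a_n\xi_n^\circ(u))$ are tight in $\HH^2$. Pass to a subsequence along which their laws converge to some $\nu_u$ for all $u\in U_0$. The $n$th pair lies on the graph of $a_n$, and it visits any neighbourhood of a point of the support of $\nu_u$ with positive probability for large $n$. Hence every point of this support is a limit of points $(x_n,a_nx_n)$.

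Choose a countable dense subset of the support of each $\nu_u$, $u\in U_0$. Its first coordinates are dense in the support of $\xi^\circ(u)$, so together they form a countable separating set. By Proposition \ref{prp:vectors}, $a_n$ converges in measure to some $a$. By (F3), the finite-dimensional distributions of $a_n\xi_n$ converge in $\Ht$ to those of $a\xi$.

Now fix $u\in U$. There is a compact set $K\subset\Ht$ that contains each of $a_n\xi_n(u)$, $a_n\xi_n(u)+b_n(u)$ and $\eta(u)$ with probability greater than $1/2$. So $b_n(u)$ stays in the compact set $K-K$. If $b'$ and $b''$ are limit points, then the law of $\eta(u)$ is invariant under translation by $b'-b''$. All integer multiples of $b'-b''$ then lie in $K-K$, whence $b'=b''$. Thus $b_n(u)$ converges, and $\eta\eqd a\xi+b$.

Finally, let $p\in\M$ be the projection onto the orthogonal complement of the range of $a$. Then $p\eta(u)=pb(u)$ almost surely for each $u$. If $\eta$ is $\M$-full, then $p=0$, and $a$ is invertible by (F2).
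\end{proof}

\section{The exponent of a one-parameter group}\label{sec:exp}

Theorem \ref{thm:types} will produce a continuous one-parameter group of unbounded operators. We now show that every such group has an exponent.

\begin{thm}\label{thm:exp}
Let $\M$ be finite and let $G:\R\to\GL$ be a homomorphism which is continuous in measure. Then the limit
\[
H=\lim_{s\to0}\frac{G(s)-1}s
\]
exists in measure, and $H$ determines $G$. Moreover, for each $L>0$ there are $a,b\in\GL$ such that
\begin{equation}\label{eq:dom}
\|a^{-1}G(s)b^{-1}\|\le1\quad\text{for}\quad|s|\le L.
\end{equation}
\end{thm}

We call $H$ the generator of $G$ and write $\lambda^H:=G(\ln\lambda)$.

\begin{remark}
For unitary groups the generator is given by Stone's theorem (see Ando and Matsuzawa \cite{am} for the resulting Lie theory). In a Banach algebra one obtains it by integrating $G$. This is not directly possible here, because $\Mt$ need not be locally convex and a continuous function need not have an integral. We therefore replace the mean of $G(s)G(s)^*$ by a quantile, which requires no integrability. Equation \eqref{eq:quantile} below is of the type used by Maronna \cite{maronna} for robust estimation of scatter matrices and by P\'alfia \cite{palfia} for means of bounded operators.
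\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
There are three steps:
\begin{enumerate}[(a)]
\item we construct quantiles of a family of positive operators and prove a comparison principle;
\item we deduce \eqref{eq:dom};
\item we use \eqref{eq:dom} to integrate $G$.
\end{enumerate}

We start with step (a). Let $\mathcal P$ be the set of positive elements of $\GL$. For $P,Q\in\mathcal P$ put
\[
T(P,Q):=(1+P^{1/2}Q^{-1}P^{1/2})^{-1}.
\]
This is a positive contraction in $\M$ which depends continuously on $(P,Q)$. The operator
\begin{equation}\label{eq:parallel}
P^{1/2}T(P,Q)P^{1/2}=(P^{-1}+Q^{-1})^{-1}
\end{equation}
is increasing in $P$. For $g\in\GL$ the operator $w=(gPg^*)^{-1/2}gP^{1/2}$ is unitary and does not depend on $Q$. Direct computation gives
\begin{equation}\label{eq:equiv}
T(gPg^*,gQg^*)=wT(P,Q)w^*,\qquad T(P^{-1},Q^{-1})=1-T(P,Q).
\end{equation}

\begin{prp}\label{prp:trace}
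Let $P,Q\in\mathcal P$, $r>0$ and $e=1_{(r,\infty)}(P)$. Then $\tau(eT(P,Q))\le\tau(eT(r,Q))$, and the inequality is strict if $e\ne0$.
\end{prp}

\begin{proof}
Dividing $P$ and $Q$ by $r$, we may take $r=1$. Let $e\ne0$ and $R=eP+1-e$. Then $R\ge P$, $R\ge1$ and $R\ne1$. Since $eR^{-1/2}=eP^{-1/2}$ and $(1-e)R^{-1/2}=1-e$, the monotonicity of \eqref{eq:parallel} gives
\[
\tau(eT(P,Q))\le\tau(eT(R,Q)),\qquad\tau((1-e)T(1,Q))\le\tau((1-e)T(R,Q)).
\]
The operators $R^{1/2}Q^{-1}R^{1/2}$ and $Q^{-1/2}RQ^{-1/2}$ are unitarily equivalent by the polar decomposition of $R^{1/2}Q^{-1/2}$. As $\tau$ is faithful,
\[
\tau(T(R,Q))=\tau\big((1+Q^{-1/2}RQ^{-1/2})^{-1}\big)<\tau\big((1+Q^{-1})^{-1}\big)=\tau(T(1,Q)).
\]
Adding the three inequalities gives the result.
\end{proof}

\begin{prp}\label{prp:quantile}
Let $s\mapsto Q_s$ be a continuous map from $\R$ to $\mathcal P$, and let $\nu$ be a measure on $\R$ with total mass $c\in(1,\infty)$. Put $\Phi(P):=\int T(P,Q_s)\,\nu(\mathrm ds)$, a strong integral in $\M$.
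\begin{enumerate}[(i)]
\item If $P,P'\in\mathcal P$ and $\Phi(P)\ge1\ge\Phi(P')$, then $P\le P'$.
\item There is a unique $P\in\mathcal P$ with
\begin{equation}\label{eq:quantile}
\Phi(P)=1.
\end{equation}
\end{enumerate}
\end{prp}

\begin{proof}
By \eqref{eq:equiv} with $g=P'^{-1/2}$, we may assume in (i) that $P'=1$. If $e=1_{(1,\infty)}(P)\ne0$, then Proposition \ref{prp:trace} gives the contradiction
\[
\tau(e)\le\tau(e\Phi(P))<\tau(e\Phi(1))\le\tau(e).
\]
This proves (i) and the uniqueness in (ii).

For existence, note first that a monotone sequence $P_k\ge0$ which is bounded in measure converges in measure. Indeed, $(1+P_k)^{-1}$ converges strongly, and
\[
P_k-P_l=(1+P_k)\big[(1+P_l)^{-1}-(1+P_k)^{-1}\big](1+P_l).
\]
The map $F(P)=P^{1/2}\Phi(P)P^{1/2}$ is continuous on $\mathcal P$ by dominated convergence. It is also increasing: if $P\le P'$, then $v=P'^{-1/2}P^{1/2}$ is a contraction, \eqref{eq:parallel} gives $vT(P,Q_s)v^*\le T(P',Q_s)$, and we can integrate this inequality.

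For $\delta\in(0,1]$ define the increasing sequence $P_0=\delta$, $P_{k+1}=\delta+F(P_k)$. From $P_k\le P_{k+1}$ we get $1\le\delta P_k^{-1}+\Phi(P_k)$. Let $r\ge2$ and $e=1_{(r,\infty)}(P_k)$. By Proposition \ref{prp:trace},
\[
\tfrac12\tau(e)\le\tau(e\Phi(P_k))\le\int\tau\big((1+rQ_s^{-1})^{-1}\big)\,\nu(\mathrm ds).
\]
The right-hand side does not depend on $k$ or $\delta$ and tends to zero as $r\to\infty$. So the $P_k$ are bounded in measure, uniformly in $\delta$. They converge to some $P^{(\delta)}\ge\delta$ with $P^{(\delta)}=\delta+F(P^{(\delta)})$. In particular $\Phi(P^{(\delta)})\le1$, and $P^{(\delta)}$ is increasing in $\delta$.

Now let $e=1_{(r,\infty)}((P^{(\delta)})^{-1})$. Proposition \ref{prp:trace} applied to the inverses, together with \eqref{eq:equiv}, gives
\[
(c-1)\tau(e)\le\int\tau\big(e[1-T(P^{(\delta)},Q_s)]\big)\,\nu(\mathrm ds)\le\int\tau\big((1+rQ_s)^{-1}\big)\,\nu(\mathrm ds).
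\]
Hence the inverses of the $P^{(\delta)}$ are also bounded in measure. Both $P^{(1/k)}$ and its inverse converge as $k\to\infty$. So the limit $P$ of $P^{(1/k)}$ belongs to $\mathcal P$ and satisfies $P=F(P)$, which is \eqref{eq:quantile}.
\end{proof}

We turn to step (b). Take $Q_s=G(s)G(s)^*$. Let $P$ solve \eqref{eq:quantile} for the measure $e^{-|s|}\dd s$, which has mass $2$, and let $P'$ solve it for the measure $e^{L-|s|}\dd s$. Fix $|r|\le L$ and put $R=G(r)PG(r)^*$. Since $G(r)Q_sG(r)^*=Q_{s+r}$, identity \eqref{eq:equiv} gives
\[
1=\int T(R,Q_s)e^{-|s-r|}\dd s\le\int T(R,Q_s)e^{L-|s|}\dd s.
\]
By Proposition \ref{prp:quantile}(i), $R\le P'$. This is \eqref{eq:dom} with $a=P'^{1/2}$ and $b=P^{-1/2}$.

It remains to carry out step (c). Call a continuous $\Mt$-valued function on a compact interval \emph{dominated} if it has the form $ak(s)b$ with $a,b\in\Mt$ and $\sup_s\|k(s)\|<\infty$. Finitely many such functions $a_ik_i(s)b_i$ can be written with the common invertible factors
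\[
a=\Big(1+\sum_ia_ia_i^*\Big)^{1/2},\qquad b=\Big(1+\sum_ib_i^*b_i\Big)^{1/2}.
\]
The middle factors are then strongly continuous by (F1). Consequently the Riemann sums of a dominated function converge in measure, to $a(\int k)b$. This integral is linear and translation invariant, commutes with multiplication by fixed elements of $\Mt$, and obeys the fundamental theorem of calculus.

By \eqref{eq:dom}, $J(h)=\int_0^hG(s)\dd s$ exists and $J(h)/h\to1$ as $h\to0$. The group property gives $(G(s)-1)J(h)=(G(h)-1)J(s)$. With $D_s=(G(s)-1)/s$, it follows that
\begin{equation}\label{eq:DJ}
D_sJ(h)\to G(h)-1\quad\text{as}\quad s\to0.
\end{equation}
Let $p_h$ be the range projection of $J(h)$. Since $p_h\in J(h)\Mt$, the operators $D_sp_h$ converge as $s\to0$. Moreover $1-p_h=(1-p_h)(1-J(h)/h)\to0$ as $h\to0$. Given $\theta$, choose $h$ with $\tau(1-p_h)\le\theta/2$. Then $\rho_{\theta/2}(x(1-p_h))=0$ for every $x\in\Mt$, so
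\[
\rho_\theta(D_s-D_{s'})\le\rho_{\theta/2}\big((D_s-D_{s'})p_h\big)\to0\quad\text{as}\quad s,s'\to0.
\]
Thus $H$ exists. It commutes with every $G(s)$, and \eqref{eq:DJ} gives $G(h)=1+\int_0^hHG(s)\dd s$.

For uniqueness we use the Laplace transform, as in the theory of the abstract Cauchy problem. Let $G_1$ and $G_2$ have the same generator $H$, and put $K_i=\int_0^1e^{-zs}G_i(s)\dd s$ for $z\in\mathbb C$. Integration by parts gives $(z-H)K_i=K_i(z-H)=1-e^{-z}G_i(1)$. Computing $K_1(z-H)K_2$ in two ways, we get $K_1-K_2=e^{-z}[K_1G_2(1)-G_1(1)K_2]$. That is, for all $z$,
\[
\int_0^1e^{-zs}[G_1(s)-G_2(s)]\dd s=\int_1^2e^{-zs}[G_1(s-1)G_2(1)-G_1(1)G_2(s-1)]\dd s.
\]
Both integrands are dominated. Remove their common invertible factors and take matrix coefficients. The uniqueness theorem for scalar Laplace transforms then shows that $G_1=G_2$ on $[0,1]$, and hence on $\R$.
\end{proof}

\section{Operator self-similar limits}\label{sec:lamperti}

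We can now describe the scaling limits of an arbitrary $\HH$-valued process $\{Z(u),u\ge0\}$, for example of $Z(u)=S_{\lfloor u\rfloor}$.

\begin{thm}\label{thm:lamperti}
Let $\M$ be finite, $A_n\in\GL$ and $b_n:[0,\infty)\to\Ht$. Suppose that the processes $A_nZ(n\,\cdot)+b_n$ are $\HH$-valued and that
\[
A_nZ(n\,\cdot)+b_n\Rightarrow Y,
\]
where $Y$ is $\M$-full and continuous in probability. Then there are a generator $H\in\Mt$ and functions $c_\lambda:[0,\infty)\to\Ht$ such that
\[
Y(\lambda\,\cdot)\eqd\lambda^HY+c_\lambda\quad\text{for all}\quad\lambda>0.
\]
The operators $\lambda^H$ can be chosen in any closed subgroup $\mathcal K$ of $\GL$ that contains all $A_n$. If all $b_n$ vanish, then one can take $c_\lambda=0$.
\end{thm}

\begin{proof}
As in the work of Sharpe \cite{sharpe} and Hudson and Mason \cite{hm}, we consider the group of all scalings of $Y$,
\[
\Gamma:=\{(s,g)\in\R\times\mathcal K:Y(e^s\,\cdot)\eqd gY+c\ \text{ for some }c:[0,\infty)\to\Ht\}.
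\]
If all $b_n$ vanish, we require $c=0$ in this definition. Then $\Gamma$ is a metrizable topological group and $\pi(s,g)=s$ is a continuous homomorphism. We show that
\begin{enumerate}[(a)]
\item the inverse image of a compact set under $\pi$ is compact;
\item $\pi$ maps $\Gamma$ onto $\R$;
\item $\pi$ has a right inverse which is a continuous homomorphism.
\end{enumerate}

Let $(s_n,g_n)\in\Gamma$ and $s_n\to s$. Then $g_nY+c_n\eqd Y(e^{s_n}\cdot)\Rightarrow Y(e^s\cdot)$ for suitable $c_n$. By Theorem \ref{thm:types} with $\xi_n=Y$, a subsequence of $(s_n,g_n)$ converges in $\Gamma$. This proves (a). In particular, $\Gamma$ is locally compact and $\sigma$-compact, and $\pi$ maps closed sets to closed sets.

Fix an integer $m\ge1$ and let $\xi_n=A_{mn}Z(mn\,\cdot)+b_{mn}$, so that $\xi_n\Rightarrow Y$. The process $A_nZ(mn\,\cdot)+b_n(m\,\cdot)$ converges to $Y(m\,\cdot)$ and differs from $A_nA_{mn}^{-1}\xi_n$ by a non-random function. By Theorem \ref{thm:types},
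\begin{equation}\label{eq:ratio}
\{A_nA_{mn}^{-1}\}_n\text{ is relatively compact, and each limit point $g$ satisfies }(\ln m,g)\in\Gamma.
\end{equation}
So the closed subgroup $\pi(\Gamma)$ contains the logarithms of all positive rationals. This proves (b).

Choose $\gamma_n\in\Gamma$ with $\pi(\gamma_n)=1/n!$. For rational $r$ and large $n$, the power $\gamma_n^{rn!}$ is defined and lies in the compact set $\pi^{-1}(r)$. Along a subsequence these powers converge for all $r$, and the limits define a homomorphism $\mathbb Q\to\Gamma$. The closure $\Gamma_0$ of its range is a $\sigma$-compact, locally compact abelian group with $\pi(\Gamma_0)=\R$.

By the structure theorem \cite[Theorem 2.4.1]{rudin}, $\Gamma_0$ has an open subgroup isomorphic to $\R^d\times C$ with $C$ compact. Its index is countable and $\pi$ vanishes on $C$. Since $\pi(\Gamma_0)$ is uncountable, the restriction of $\pi$ to $\R^d$ is a non-zero linear functional. It has a linear right inverse, which proves (c).

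The right inverse has the form $s\mapsto(s,G(s))$, and Theorem \ref{thm:exp} applies to $G$.
\end{proof}

Our first corollary shows that the form of the limit found in \cite{cr14} is forced: a space varying normalization always leads to a space varying Hurst exponent.

\begin{cor}\label{cor:L2}
Let $\mu$ be $\sigma$-finite and $L^2(\mu)$ separable. Let $Z$ be an $L^2(\mu)$-valued process and let $\beta_n$ be positive measurable functions. Suppose that $Z(n\,\cdot)/\beta_n\Rightarrow Y$ in $L^2(\mu)$, where $Y$ is $L^\infty(\mu)$-full and continuous in probability. Then there is a real measurable function $H$ such that $Y(\lambda\,\cdot)\eqd\lambda^HY$ for all $\lambda>0$, where $(\lambda^Hf)(t)=\lambda^{H(t)}f(t)$. Moreover, $\beta_{mn}/\beta_n\to m^H$ in measure on sets of finite measure, for every integer $m\ge1$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:lamperti} with $\mathcal K$ the group of almost everywhere positive functions. The generator is a real function, and by the uniqueness in Theorem \ref{thm:exp}, $\lambda^H$ is the pointwise power. If all integer powers of a positive function $g$ are bounded in measure, then $g=1$. So the compact kernel of $\pi$ is trivial, and $m^H$ is the only limit point in \eqref{eq:ratio}.
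\end{proof}

Next we obtain Sharpe's theorem.

\begin{cor}\label{cor:sharpe}
Let $\M$ be finite, let $S_n$ be the partial sums of i.i.d.\ random elements of $\HH$, let $A_n\in\M$ be injective and let $b_n\in\HH$. Suppose that $A_nS_n+b_n\Rightarrow\xi$ and that $\xi$ is $\M$-full. Then the law $\nu$ of $\xi$ is infinitely divisible. There are a generator $H\in\Mt$ and vectors $c_\lambda\in\Ht$ such that $\lambda^H\xi+c_\lambda$ has law $\nu^{*\lambda}$ for every $\lambda>0$.
\end{cor}

\begin{proof}
We use a standard fact about probability measures on $\HH$: if $\nu_n^{*n}\to\nu$ weakly, then $\nu$ is infinitely divisible and $\nu_n^{*k_n}\to\nu^{*u}$ whenever $k_n/n\to u$. It follows from the shift compactness of convolution factors and the uniform convergence of characteristic functions on balls (see \cite[Chapters III and VI]{parth}). Take for $\nu_n$ the law of $A_nS_1+b_n/n$. Then the process $A_nS_{\lfloor nu\rfloor}+\lfloor nu\rfloor b_n/n$ converges to the L\'evy process $Y$ with $Y(1)\eqd\xi$, and Theorem \ref{thm:lamperti} applies.
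\end{proof}

Finally, the non-degenerate, stochastically continuous limits of linear processes are operator fractional Brownian motions, in the following sense.

\begin{cor}
Let $\M$ be finite and let $S_n$ be the partial sums of \eqref{eq:linear}. Let $A_n\in\M$ be injective with $A_n\to0$ in measure. Suppose that $A_nS_{\lfloor n\cdot\rfloor}\Rightarrow Y$, where $Y$ is $\M$-full and continuous in probability. Then $Y$ is a Gaussian process with stationary increments, and $Y(\lambda\,\cdot)\eqd\lambda^HY$ for some generator $H\in\Mt$.
\end{cor}

\begin{proof}
By Theorems \ref{thm:clt} and \ref{thm:lamperti}, only the stationarity of the increments needs proof. For a rational shift $h$ it follows from the stationarity of $\{X_k\}$, by taking $n$ such that $nh$ is an integer. It extends to all $h\ge0$ by continuity in probability.
\end{proof}

\section{The necessity of finiteness}\label{sec:nec}

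In this section $\M$ is any von Neumann algebra on $\HH$. We call $\eta$ an \emph{$\M$-affine image} of $\xi$ if there are $x_0,y_0\in\HH$ and a closed densely defined operator $a$ affiliated with $\M$ such that $\xi-x_0\in\operatorname{dom}a$ almost surely and $\eta\eqd a(\xi-x_0)+y_0$. The next theorem shows that even weak forms of our results characterize finite algebras. All centerings in it take values in $\HH$.

\begin{thm}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\M$ is finite.
\item If $\xi_n\Rightarrow\xi$ and $a_n\xi_n+b_n\Rightarrow\eta$ with $a_n\in\M$, and both limits are $\M$-full, then $\eta$ is an $\M$-affine image of $\xi$.
\item If $A_nZ(n\,\cdot)+b_n\Rightarrow Y$ with invertible $A_n\in\M$, and $Y$ is $\M$-full and continuous in probability, then $Y(\lambda)$ is an $\M$-affine image of $Y(1)$ for each $\lambda>0$.
\item If $S_n$ are partial sums of i.i.d.\ random elements, $A_nS_n+b_n\Rightarrow\xi$ with invertible $A_n\in\M$, and $\xi$ is $\M$-full, then the sum of two independent copies of $\xi$ is an $\M$-affine image of $\xi$.
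\item If $S_n$ are partial sums of a linear process \eqref{eq:linear}, $A_n\in\M$, $\|A_n\|\to0$, and the covariance operators of $A_nS_n$ converge in trace norm, then $A_nS_n$ has a Gaussian limit.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\M$ be finite. Suppose that $\xi$ and $\eta$ are $\HH$-valued and $\eta\eqd a\xi+b$ with $a\in\Mt$, $b\in\Ht$. Choose $x_0\in\HH$ with $y_0:=ax_0+b\in\HH$. Then $a(\xi-x_0)\in\HH$ almost surely, so $\eta$ is an $\M$-affine image of $\xi$ by (F3). Hence (ii)--(v) follow from Theorem \ref{thm:types}, Theorem \ref{thm:lamperti}, Corollary \ref{cor:sharpe} and Theorem \ref{thm:clt}.

Now suppose that $\M$ is not finite. We construct one example which violates (ii)--(v). As in Doeblin's construction of universal laws, the summands contain rare jumps of many sizes, and the normalization selects the ones that are visible.

Let $v\in\M$ be an isometry with $p=1-vv^*\ne0$, and put $K=p\HH$. The Wold decomposition is
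\[
\HH=L\oplus\bigoplus_{k\ge0}v^kK,\qquad L=\bigcap_{k\ge0}v^k\HH.
\]
Let $\gamma_0$ be a zero mean Gaussian random element with support $L$. Let $\gamma_1,\gamma_2,\dots$ be identically distributed zero mean Gaussian random elements with support $K$, and let $\chi_k$, $k\ge1$, be Bernoulli variables with mean $k^{-4}$. All these are taken to be independent. Let $S_n$ be the partial sums of independent copies of
\[
\varepsilon=\gamma_0+\sum_{k\ge1}k\chi_kv^k\gamma_k.
\]
Then $\E\varepsilon=0$ and $\E\|\varepsilon\|^2<\infty$. With $m_n=\lceil(n/3)^{1/3}\rceil$, put
\[
A_n=n^{-1/2}+B_n,\qquad B_n=\sum_{k\ge m_n}k^{-1}pv^{*k}\in\M.
\]
We have $\|B_n\|^2=\sum_{k\ge m_n}k^{-2}\to0$ and $B_n^2=0$. So $A_n$ is invertible in $\M$ and $\|A_n\|\to0$.

Observe that $B_n\varepsilon=\sum_{k\ge m_n}\chi_k\gamma_k$ and $n\sum_{k\ge m_n}k^{-4}\to1$. By the Poisson limit theorem, $B_nS_{\lfloor n\cdot\rfloor}\Rightarrow\Pi$, a compound Poisson process with unit rate and jumps distributed as $\gamma_1$. The covariance operator of $B_nS_n$ is $n\sum_{k\ge m_n}k^{-4}$ times that of $\Pi(1)$. By the classical central limit theorem, $n^{-1/2}S_{\lfloor n\cdot\rfloor}\Rightarrow W$, a Wiener process with the covariance of $\varepsilon$. The terms with $k\ge m_n$ contribute to $n^{-1/2}S_{\lfloor nu\rfloor}$ an amount that tends to zero in mean square, and the remaining terms are independent of $B_nS_{\lfloor n\cdot\rfloor}$. Therefore
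\[
A_nS_{\lfloor n\cdot\rfloor}\Rightarrow Y:=W+\Pi
\]
with independent $W$ and $\Pi$, and the covariance operators of $A_nS_n$ converge in trace norm.

For $u>0$ the supports of $W(u)$ and $\Pi(u)$ are $K^\perp$ and $K$. So $Y(u)$ has support $\HH$ and is $\M$-full. Furthermore, $\PP(pY(u)=0)=e^{-u}$. In particular $Y(1)$ is not Gaussian, and (v) fails.

Suppose that $Y(2)\eqd a(Y(1)-x_0)+y_0$ with a closed operator $a$. The set
\[
V=\{x\in x_0+\operatorname{dom}a:p(a(x-x_0)+y_0)=0\}
\]
is an affine subspace with $\PP(Y(1)\in V)=e^{-2}$. It is Borel, being a continuous injective image of a closed subset of the graph of $a$. Given the number of jumps of $\Pi$ in $[0,1]$, the random element $Y(1)$ is Gaussian. A Gaussian measure gives a Borel affine subspace mass $0$ or $1$ \cite[Theorem 2.5.5]{bogachev}. Hence
\[
e^{-1}=\sum_{k\in I}\frac1{k!}
\]
for some set $I$ of non-negative integers. But this sum is at least $1/2$ if $I$ meets $\{0,1,2\}$, and at most $e-5/2<1/4$ otherwise. So $Y(2)$ is not an $\M$-affine image of $Y(1)$, and (iii) and (iv) fail. Taking $\xi_n=A_{2n}S_{2n}$ and $a_n=A_nA_{2n}^{-1}$ shows that (ii) fails as well.
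\end{proof}

\begin{thebibliography}{99}

\bibitem{am} H.~Ando and Y.~Matsuzawa. Lie group--Lie algebra correspondences of unitary groups in finite von Neumann algebras. \emph{Hokkaido Math. J.} 41 (2012), 31--99.

\bibitem{billingsley} P.~Billingsley. Convergence of types in $k$-space. \emph{Z. Wahrsch. Verw. Gebiete} 5 (1966), 175--179.

\bibitem{bogachev} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{cr13} V.~Characiejus and A.~Ra\v ckauskas. The central limit theorem for a sequence of random processes with space-varying long memory. \emph{Lith. Math. J.} 53 (2013), 149--160.

\bibitem{cr14} V.~Characiejus and A.~Ra\v ckauskas. Operator self-similar processes and functional central limit theorems. \emph{Stochastic Process. Appl.} 124 (2014), 2605--2627.

\bibitem{duker} M.-C. D\"uker. Limit theorems for Hilbert space-valued linear processes under long range dependence. \emph{Stochastic Process. Appl.} 128 (2018), 1439--1465.

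\bibitem{drz} M.-C. D\"uker, M.~D. Ruiz-Medina and P.~Zoubouloglou. A Dobrushin--Major--Taqqu theorem for Hilbert space-valued random variables. arXiv:2611.06011, 2026.

\bibitem{dz} M.-C. D\"uker and P.~Zoubouloglou. Scaling limits for sample autocovariance operators of Hilbert space-valued linear processes. arXiv:2506.17168, 2025.

\bibitem{fk} T.~Fack and H.~Kosaki. Generalized $s$-numbers of $\tau$-measurable operators. \emph{Pacific J. Math.} 123 (1986), 269--300.

\bibitem{gks} L.~Giraitis, H.~L. Koul and D.~Surgailis. \emph{Large Sample Inference for Long Memory Processes}. Imperial College Press, 2012.

\bibitem{hm} W.~N. Hudson and J.~D. Mason. Operator-self-similar processes in a finite-dimensional space. \emph{Trans. Amer. Math. Soc.} 273 (1982), 281--297.

\bibitem{il} I.~A. Ibragimov and Yu.~V. Linnik. \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, 1971.

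\bibitem{krakowiak} W.~Krakowiak. Operator-stable probability measures on Banach spaces. \emph{Colloq. Math.} 41 (1979), 313--326.

\bibitem{lr} R.~G. Laha and V.~K. Rohatgi. Operator self similar stochastic processes in $\R^d$. \emph{Stochastic Process. Appl.} 12 (1982), 73--84.

\bibitem{lamperti} J.~Lamperti. Semi-stable stochastic processes. \emph{Trans. Amer. Math. Soc.} 104 (1962), 62--78.

\bibitem{ls} W.~Linde and G.~Siegel. On the convergence of types for Radon probability measures in Banach spaces. In \emph{Probability in Banach Spaces 6}, Birkh\"auser, 1990.

\bibitem{maronna} R.~A. Maronna. Robust $M$-estimators of multivariate location and scatter. \emph{Ann. Statist.} 4 (1976), 51--67.

\bibitem{mm} M.~T. Matache and V.~Matache. Operator self-similar processes on Banach spaces. \emph{J. Appl. Math. Stoch. Anal.} (2006), Article 82838.

\bibitem{mpu} F.~Merlev\`ede, M.~Peligrad and S.~Utev. Sharp conditions for the CLT of linear processes in a Hilbert space. \emph{J. Theoret. Probab.} 10 (1997), 681--693.

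\bibitem{nelson} E.~Nelson. Notes on non-commutative integration. \emph{J. Funct. Anal.} 15 (1974), 103--116.

\bibitem{palfia} M.~P\'alfia. Operator means of probability measures and generalized Karcher equations. \emph{Adv. Math.} 289 (2016), 951--1007.

\bibitem{parth} K.~R. Parthasarathy. \emph{Probability Measures on Metric Spaces}. Academic Press, 1967.

\bibitem{rs} A.~Ra\v ckauskas and Ch.~Suquet. Operator fractional Brownian motion as limit of polygonal lines processes in Hilbert space. \emph{Stoch. Dyn.} 11 (2011), 49--70.

\bibitem{rudin} W.~Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.

\bibitem{sharpe} M.~Sharpe. Operator-stable probability distributions on vector groups. \emph{Trans. Amer. Math. Soc.} 136 (1969), 51--65.

\bibitem{tikhonov} O.~E. Tikhonov. Continuity of operator functions in topologies connected with a trace on a von Neumann algebra. \emph{Soviet Math. (Iz. VUZ)} 31 (1987), 110--114.

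\bibitem{urbanik} K.~Urbanik. L\'evy's probability measures on Banach spaces. \emph{Studia Math.} 63 (1978), 283--308.

\end{thebibliography}

\end{document}
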